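# Divergence of iterative schemes with prescribed coefficients for a countable family of nonexpansive mappings and applications to convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{T_n\}$ be nonexpansive mappings of a real Hilbert space that have a common fixed point and satisfy the AKTT-condition, and let $T$ be their limit. We do not assume that $F(T)=\bigcap_nF(T_n)$. We consider all iterative schemes whose real coefficients are prescribed in advance, deterministically or at random. For a given order of evaluations, coefficients that yield convergence to a fixed point of $T$ for every such family exist if and only if infinitely many $T_n$ are each evaluated infinitely often. Every scheme without this property, which we call transient, fails on symmetric $2\times2$ matrices, even if it may use resolvents and exact projections onto $F(T_n)$. If bounds for the terms of the AKTT series are known, with tails $e_n>0$, then some transient scheme combines convergence with worst-case residual $O(r_n)$ if and only if $e_n=o(r_n)$. A scheme of Naraghirad, whose convergence theorem we correct, attains this limit when $r_n$ decreases to zero and $1/r_n$ has bounded increments.

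**MSC:** 47H09; 47H10; 47J25; 90C25

**Keywords:** countable family of nonexpansive mappings; AKTT-condition; lower bound; strong convergence; convex minimization

## 1 Introduction

In 1967, Browder [1] showed that an implicit anchored scheme approximates a fixed point of a nonexpansive mapping in norm. Explicit schemes of the same kind include the viscosity method of Moudafi [2] and the hybrid steepest-descent method of Yamada [3]. In 2007, Aoyama *et al.* [4] treated a sequence $\{T_n\}$ of nonexpansive mappings, using $T_n$ at the $n$th step. They assumed that the increments $T_{n+1}-T_n$ are summable in the uniform norm on bounded sets (the AKTT-condition) and that the limit $T$ satisfies
$$F(T)=\bigcap_{n=1}^\infty F(T_n).\tag{1.1}$$
Compatibility hypotheses of this type recur in later work; see, for example, [5, 6].

Naraghirad [7], building on [8, 9], studied the scheme
$$y_n=P_C[\alpha_n\gamma Bx_n+(I-\alpha_n\mu A)x_n],\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nT_nSy_n.\tag{1.2}$$
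Theorem 3.1 of [7] is unusual in that (1.1) is absent. From the AKTT-condition and the existence of a common fixed point, it asserts strong convergence to the solution of a variational inequality over $F(TS)$. That assertion is false (Example 2.1), but it raises a natural question. Can other coefficients, or a more elaborate scheme, do without (1.1) if we only ask for convergence to *some* fixed point of $T$?

Perturbation results that avoid (1.1) use a rate for $T_n\to T$. See Yang and Zhao [10] and Xu [11] for Mann's iteration, and López *et al.* [12] for anchored schemes. In the theory of ill-posed problems, Bakushinskii [13] observed that a specified solution cannot be recovered without knowing the error level. Such an argument does not settle our question, since the limit is not specified. Indeed, Mann's iteration succeeds on the real line, and the shrinking projection method [14], whose coefficients depend on the iterates, succeeds in every Hilbert space (Remark 3.2). General complexity bounds such as [15] concern a single mapping. We know of no earlier lower bound for this question that covers all prescribed schemes.

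We answer the question completely for schemes with prescribed coefficients. Theorem 3.2 shows that such a scheme can succeed precisely when it returns infinitely often to each of infinitely many members of the family. Theorem 3.3 determines which residual rates are compatible with convergence when it does not, but bounds for the increments are known. For regular rates, no scheme of that class improves on (1.2).

The main point of both proofs is that a successful scheme can be made to erase a scalar input. By superposition, it can then be made to imitate a product of projections onto slowly turning lines. The fact that such a product turns a vector with little loss of length is classical, and related devices appear in [16, 17].

## 2 Preliminaries

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. We write $P_C$ for the metric projection and $F(T)$ for the fixed point set of $T$.

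**Definition 2.1** A family of nonexpansive mappings $T_n:C\to C$ is *admissible* if it has a common fixed point and
$$\sum_{n=1}^\infty\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty\quad\text{for every bounded }D\subset C.$$
Such a family converges uniformly on bounded sets to a nonexpansive mapping, always denoted by $T$.

We use four known results.

**Lemma 2.1** [3] *Let $A:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $0<\mu<2\eta/\kappa^2$. Put $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Then $I-\alpha\mu A$ is $(1-\alpha\tau)$-Lipschitzian for $\alpha\in(0,1)$.*

**Lemma 2.2** [18] *If $V:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$, then $x\in F(V)$.*

**Lemma 2.3** [19] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\xi_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\xi_n\le0$. Then $s_n\to0$.*

**Lemma 2.4** [1] *Let $V:H\to H$ be nonexpansive with $F(V)\ne\varnothing$. The resolvents $J_t^V=(I+t(I-V))^{-1}$, $t>0$, are nonexpansive, and $J_t^Vu\to P_{F(V)}u$ as $t\to\infty$ for every $u\in H$.*

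We now define the class of schemes, taking $C=H$.

**Definition 2.2** A *control* consists of integers $0\le k_1\le k_2\le\cdots$ tending to infinity and a map $\nu:\mathbb N\to\mathbb N$ such that $\nu(k)\le n$ whenever $k\le k_n$. A *prescribed scheme* with this control starts from $u\in H$ and computes
$$z_0=u,\qquad z_k=U_k\Big(\sum_{i<k}a_{ki}z_i\Big),\qquad x_n=\sum_{i\le k_n}b_{ni}z_i.\tag{2.1}$$
The coefficients are real, with $\sum_ia_{ki}=\sum_ib_{ni}=1$. The $k$th *call* $U_k$ is one of
$$T_{\nu(k)},\qquad J_{t_k}^{T_{\nu(k)}},\qquad P_{F(T_{\nu(k)})}.$$
The coefficients, the numbers $t_k>0$ and the types of the calls do not depend on $u$ or on the family. They may be random, with any joint distribution. The control is deterministic.

An index $j$ is *recurrent* if $\nu(k)=j$ for infinitely many $k$. The scheme is *transient* if it has only finitely many recurrent indices.

Thus $x_n$ depends only on $T_1,\dots,T_n$. There is no restriction on the signs or sizes of the coefficients, on memory, or on the number of calls between outputs. Mann, Ishikawa, Halpern and inertial iterations with preset parameters that use $T_n$ at step $n$ are transient, as are their weighted averages. So is
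$$x_1=u,\qquad y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nT_ny_n,\tag{2.2}$$
which is (1.2) with $C=H$, $S=I$, $Ax=x-u$, $\mu=1$ and $B=0$.

For random schemes, convergence means norm convergence in probability. It is metrized by
$$\|Y\|_0=\mathbb E\min\{1,\|Y\|\}.$$
This functional is subadditive, $\|Y\|_0\le\mathbb E\|Y\|$, and $\|cY\|_0\le\max\{1,|c|\}\|Y\|_0$ for constants $c$.

The next lemma is a form of classical interpolation by Blaschke products.

**Lemma 2.5** *Let $M\ge1$, $0<\varepsilon\le\frac12$ and $D_M=\{\omega\in\mathbb C:|\omega-M|\le M-\frac14\}$. There are finitely many points $\omega_i\in[\frac12,\frac34]$ and real numbers $c_i$, with $\sum c_i\ge\frac12$, such that*
$$\Big|q(M)-\sum_ic_iq(\omega_i)\Big|\le\varepsilon\operatorname*{mean}_{\partial D_M}|q|$$
*for every $q$ holomorphic near $D_M$.*

*Proof* Substitute $\omega=M+(M-\frac14)s$. Then $[\frac12,\frac34]$ corresponds to a compact interval in $(-1,0)$. Choose distinct points $s_i$ in it with $\prod|s_i|\le\varepsilon$, and put $b(s)=\prod(s-s_i)/(1-s_is)$. The residue theorem gives
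$$\frac1{2\pi\mathrm i}\oint_{|s|=1}\frac{b(0)\,q(\omega(s))}{s\,b(s)}\,ds=q(M)-\sum_ic_iq(\omega_i),\qquad c_i=-\frac{b(0)}{s_ib'(s_i)}.$$
Since $|b|=1$ on the circle and $|b(0)|\le\varepsilon$, the estimate follows. Taking $q=1$ gives $\sum c_i\ge1-\varepsilon$. $\square$

The following example explains why we ask only for convergence to some fixed point.

**Example 2.1** (i) In (2.2), take $H=\mathbb R$ and $u=1$, but start from $x_1=\frac12$. Let $\alpha_n=1/(n+1)$, $\beta_n=\frac12$ and $T_nx=x/(1+\alpha_n)$. All hypotheses of [7, Theorem 3.1] hold, with $T=I$, and the asserted limit is $x^*=1$. However, $x_n=\frac12$ for every $n$. The gap is in [7, (3.24)], which needs $T_nSx^*=x^*$.

(ii) No deterministic rule that computes $x_n$ from $T_1,\dots,T_n$ converges to $P_{F(T)}1$ for all admissible families on $\mathbb R$. Suppose one did. For $j=1,2,\dots$, keep $T_n=I$ until $x_n>\frac34$, and then keep $T_n=(1-2^{-j})I$ until $x_n<\frac14$. Each phase ends, because the rule is correct for eventually constant families. The resulting family is admissible, and $\{x_n\}$ diverges.

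## 3 Convergence and divergence theorems

We first correct [7, Theorem 3.1]. The argument is standard.

**Theorem 3.1** *Let $\{T_n\}$ be admissible on $C$, and let $S:C\to C$ be nonexpansive with $F(S)\cap\bigcap_nF(T_n)\ne\varnothing$. Let $A,\mu,\tau$ be as in Lemma 2.1. Let $B:C\to H$ be $L$-Lipschitzian, with $\gamma\ge0$ and $\gamma L<\tau$. Suppose that $\alpha_n,\beta_n\in(0,1)$ satisfy*
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1.$$
*Put $G=\mu A-\gamma B$, and let $x^*\in F(TS)$ be the unique solution of*
$$\langle Gx^*,z-x^*\rangle\ge0,\qquad z\in F(TS).$$
*If $\|T_nSx^*-x^*\|=o(\alpha_n)$, then (1.2) converges strongly to $x^*$ for every $x_1\in C$.*

*Proof* Put $\theta=\tau-\gamma L$. By Lemma 2.1, $I-\alpha G$ is $(1-\theta\alpha)$-Lipschitzian. In particular, $x^*$ exists as the unique fixed point of $P_{F(TS)}(I-\frac12G)$. If $p$ is fixed by $S$ and all $T_n$, induction bounds both $\|x_n-p\|$ and $\|y_n-p\|$ by $\max\{\|x_1-p\|,\|Gp\|/\theta\}$. Hence $y_n-x_n\to0$, and
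$$\|y_n-x^*\|^2\le(1-\theta\alpha_n)\|x_n-x^*\|^2-2\alpha_n\langle Gx^*,x_n-x^*\rangle+O(\alpha_n^2).$$
Also $\|T_nSy_n-x^*\|\le\|y_n-x^*\|+o(\alpha_n)$. Expanding the square of the convex combination in (1.2), we obtain
$$\|x_{n+1}-x^*\|^2\le(1-\theta\alpha_n\beta_n)\|x_n-x^*\|^2+\alpha_n\beta_n(\xi_n+o(1)),$$
where
$$\xi_n=-2\langle Gx^*,x_n-x^*\rangle-\frac{1-\beta_n}{\alpha_n}\|x_n-T_nSy_n\|^2.$$
Suppose that $\xi_n\ge c>0$ along a subsequence. Along it, $x_n-T_nSy_n\to0$, and so $x_n-TSx_n\to0$. By Lemma 2.2, it has a weak cluster point $z\in F(TS)$. Then $-2\langle Gx^*,z-x^*\rangle\ge c$, a contradiction. Thus $\limsup\xi_n\le0$, and Lemma 2.3 applies. $\square$

For the lower bounds, fix a prescribed scheme and identify $\mathbb R^2$ with $\mathbb C$. Let $\sigma=(\sigma_n)$ be a sequence in $\{0\}\cup\{\zeta:|1-\zeta|<1\}$. Run the scheme from $u=1$ on the *scalar family* $T_n=(1-\sigma_n)I$, and denote the results of (2.1) by $Z_k(\sigma)$ and $X_n(\sigma)$. We write $X(\sigma)=\lim X_n(\sigma)$ when the limit exists.

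In such a run, the $k$th call is multiplication by $g_k(\sigma_{\nu(k)})$, where $g_k(\zeta)$ is $1-\zeta$, or $1/(1+t_k\zeta)$, or the indicator of $\{0\}$. In each case $g_k(0)=1$, and $g_k$ is holomorphic on $|1-\zeta|<1$. It follows that $X_n(0)=1$. Moreover, $X_n(\sigma)$ depends only on $\sigma_1,\dots,\sigma_n$ and is real when $\sigma$ is real.

A *word* is a finitely supported sequence in $[0,1]$. We write $w\prec\sigma$ if, for some $m$, we have $w_n=0$ for $n\ge m$ and $\sigma_n=0$ for $n\le m$. A *dictionary* is a set $\mathcal W$ of words with the following properties:

- $0\in\mathcal W$;
- every word of $\mathcal W$ vanishes at all recurrent indices;
- $w+\sigma\in\mathcal W$ whenever $w,\sigma\in\mathcal W$ and $w\prec\sigma$.

Its closure $\overline{\mathcal W}$ consists of the sequences each of whose initial segments is an initial segment of a word of $\mathcal W$.

**Definition 3.1** The scheme *erases* $\mathcal W$ if $X(w)$ exists for all $w\in\mathcal W$ and the following holds. For every finite $W\subset\mathcal W$, every $m$ beyond the supports of its members and every $\varepsilon>0$, there is a word $\sigma\in\mathcal W$ vanishing on $[1,m]$ such that
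$$\|X(w+\sigma)\|_0\le\varepsilon\qquad(w\in W).$$

**Proposition 3.1** *Suppose that a prescribed scheme erases a dictionary $\mathcal W$. Then there are $\sigma\in\overline{\mathcal W}$ and symmetric $2\times2$ matrices $0\le T_n\le I$ with*
$$\|T_{n+1}-T_n\|=|\sigma_{n+1}-\sigma_n|\qquad(n\in\mathbb N)$$
*on which the scheme, started from $u=(1,0)$, does not converge.*

*Proof* Put $\varphi_0=0$, $\varphi_j=\varphi_{j-1}+1/(j+1)$ and $v_j=(\cos\varphi_j,\sin\varphi_j)$. Let $\Pi_j$ be the orthogonal projection onto $v_j^\perp$.

Step I. We prove a superposition formula. Let $\sigma^1\prec\dots\prec\sigma^J$ be words, and let $0=\ell_0<\dots<\ell_J$ satisfy
$$\sigma^j_{\nu(k)}\ne0\quad\Longrightarrow\quad\ell_{j-1}<k\le\ell_j.\tag{3.1}$$
For $\Lambda\subset\{1,\dots,j\}$, put $\sigma^\Lambda=\sum_{i\in\Lambda}\sigma^i$ and $u^j_\Lambda=E_j\cdots E_1u$, where $E_i=\Pi_i$ for $i\in\Lambda$ and $E_i=I-\Pi_i$ otherwise. We claim that the outputs for the family $T_n^J=I-\sum_{j\le J}\sigma_n^j\Pi_j$ are
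$$x_n^J=\sum_{\Lambda\subset\{1,\dots,J\}}X_n(\sigma^\Lambda)\,u_\Lambda^J.\tag{3.2}$$

We show by induction on $j$ that
$$z_k=\sum_{\Lambda\subset\{1,\dots,j\}}Z_k(\sigma^\Lambda)\,u^j_\Lambda\qquad(k\le\ell_j).\tag{3.3}$$
For $j=0$ this says $z_0=u$. Assume it for $j-1$. If $k\le\ell_{j-1}$, then by (3.1) the number $Z_k(\sigma^\Lambda)$ does not depend on whether $j\in\Lambda$. Since $\Pi_j+(I-\Pi_j)=I$, formula (3.3) holds for these $k$.

If $\ell_{j-1}<k\le\ell_j$, then $T^J_{\nu(k)}=I-\sigma^j_{\nu(k)}\Pi_j$. The vector $u^j_\Lambda$ lies in the range of $\Pi_j$ when $j\in\Lambda$, and in its kernel otherwise. Hence, for all three types of call,
$$U_ku^j_\Lambda=g_k(\sigma^\Lambda_{\nu(k)})\,u^j_\Lambda.$$
As $U_k$ is linear, (3.3) follows from (2.1) by induction on $k$. For $j=J$ the same argument applies to all $k>\ell_J$. This proves (3.2).

Step II. We choose the words, together with times $0=n_0<n_1<\cdots$. Suppose that $\sigma^j,\ell_j,n_j$ have been chosen for $j<J$. Take $m$ larger than $n_{J-1}$, than every index in the supports of these words, and than $\nu(k)$ for all $k\le\ell_{J-1}$. Since the scheme erases $\mathcal W$, there is $\sigma^J\in\mathcal W$ vanishing on $[1,m]$ with
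$$\|X(\sigma^\Lambda+\sigma^J)\|_0\le4^{-J-1}\qquad(\Lambda\subset\{1,\dots,J-1\}).$$
Its support is finite and contains no recurrent index, so we can choose $\ell_J$ to satisfy (3.1).

The term $\Lambda=\varnothing$ in (3.2) equals $\rho_Jv_J$, where
$$\rho_J=\prod_{j\le J}\cos\frac1{j+1}\ge1-\frac12\sum_{j\ge1}\frac1{(j+1)^2}>\frac12.$$
Group the other terms by $j=\max\Lambda$. There are $2^{j-1}$ terms in each group, and $\|u_\Lambda^J\|\le1$. Therefore
$$\limsup_{n\to\infty}\|x_n^J-\rho_Jv_J\|_0\le\sum_{j\ge1}2^{j-1}4^{-j-1}=\frac18.$$
Choose $n_J>n_{J-1}$ with $\|x^J_{n_J}-\rho_Jv_J\|_0\le\frac14$.

Step III. Put $\sigma=\sum_j\sigma^j\in\overline{\mathcal W}$ and $T_n=I-\sum_j\sigma_n^j\Pi_j$. Consecutive words are separated by a zero, so the increments are as stated. This family agrees with $\{T_n^J\}$ up to the index $n_J$. Hence
$$\|x_{n_J}-\rho_Jv_J\|_0\le\tfrac14\qquad(J\in\mathbb N).$$
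Let $\rho=\lim\rho_J\ge\frac12$. Since $\varphi_J\to\infty$ with increments tending to zero, both $\rho u$ and $-\rho u$ are cluster points of $\{\rho_Jv_J\}$. If $x_n$ converged to $Y$, we would have
$$1=\|2\rho u\|_0\le\|Y-\rho u\|_0+\|Y+\rho u\|_0\le\tfrac12,$$
which is impossible. $\square$

Erasing words will be found by a gliding-hump argument.

**Lemma 3.1** *Suppose that $X_n(\sigma)$ converges for every $\sigma\in\overline{\mathcal W}$. Let $W$ and $m$ be as in Definition 3.1, and let $\varepsilon>0$. Then there are $N>m$ and $\sigma\in\mathcal W$, supported in $(m,N)$, such that*
$$\|X_n(w+\sigma')-X_N(w+\sigma)\|_0\le\varepsilon\tag{3.4}$$
*for all $w\in W$, all $n\ge N$ and all $\sigma'\in\mathcal W$ agreeing with $\sigma$ on $[1,N]$. In particular, $\|X(w+\sigma)-X_N(w+\sigma)\|_0\le\varepsilon$.*

*Proof* Suppose not, and start with $\sigma^{(1)}=0$ and $N_1=m+1$. Given $\sigma^{(i)}$ and $N_i$, choose $w_i$, $n_i\ge N_i$ and $\sigma'=\sigma^{(i+1)}$ violating (3.4). Then choose $N_{i+1}>n_i$ beyond the support of $\sigma^{(i+1)}$. The words $\sigma^{(i)}$ stabilize coordinatewise to a sequence $\sigma^*$. Some $w$ equals $w_i$ for infinitely many $i$, and for these $i$,
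$$\|X_{n_i}(w+\sigma^*)-X_{N_i}(w+\sigma^*)\|_0>\varepsilon.$$
Since $w+\sigma^*\in\overline{\mathcal W}$, this contradicts convergence. $\square$

We can now prove the first main result.

**Theorem 3.2** *For any control, the following are equivalent.*

(a) *There are infinitely many recurrent indices.*

(b) *Some deterministic prescribed scheme with this control, calling only the mappings $T_n$ themselves, converges strongly to a point of $F(T)$ for every $H$, every $u\in H$ and every admissible family on $H$.*

(c) *Some prescribed scheme with this control, possibly random, converges to a point of $F(T)$ for $u=(1,0)$ and every admissible family of symmetric $2\times2$ matrices $0\le T_n\le I$.*

*Proof* The implication (b)$\Rightarrow$(c) is immediate.

Step I. We prove (c)$\Rightarrow$(a). Suppose that a transient scheme has the property in (c). Fix a summable sequence $h_j\in(0,1]$. We construct pulses $\pi^j=h_j\mathbf 1_{(m_j,m_j']}$, where $m_1\ge1$ exceeds all recurrent indices and $m_{j+1}=m_j'+1$.

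Given $\pi^1,\dots,\pi^{j-1}$, consider the finitely many sequences
$$\sum_{i\in\Lambda}\pi^i+h_j\mathbf 1_{(m_j,\infty)},\qquad\Lambda\subset\{1,\dots,j-1\}.$$
Each defines an admissible scalar family with $F(T)=\{0\}$, so its outputs tend to zero. Since $X_n$ depends only on the first $n$ entries, we can choose $m_j'>m_j$ with
$$\Big\|X_{m_j'}\Big(\sum_{i\in\Lambda}\pi^i+\pi^j\Big)\Big\|_0\le\frac1j\qquad(\Lambda\subset\{1,\dots,j-1\}).\tag{3.5}$$

Let $\mathcal W$ be the dictionary of finite sums of distinct pulses. Every member of $\overline{\mathcal W}$ has variation at most $2\sum h_j$, so Lemma 3.1 applies. Given $W,m,\varepsilon$, take $\sigma$ and $N$ from that lemma. Use (3.4) with $\sigma'=\sigma+\pi^j$ and $n=m_j'$, and let $j\to\infty$. By (3.5), $\|X_N(w+\sigma)\|_0\le\varepsilon$. Hence $\|X(w+\sigma)\|_0\le2\varepsilon$ for all $w\in W$.

Thus the scheme erases $\mathcal W$. Proposition 3.1 gives an admissible family on which it diverges, contradicting (c).

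Step II. We prove (a)$\Rightarrow$(b), using convex combinations as in [4]. Let $j_1<j_2<\cdots$ be recurrent, and put
$$V_m=2^{-m}I+\sum_{i\le m}2^{-i}T_{j_i},\qquad V=\sum_{i\ge1}2^{-i}T_{j_i}.$$
The family $\{V_m\}$ is admissible, and $V_m-V=O(2^{-m})$ on bounded sets. For a common fixed point $p$, nonexpansiveness gives $\|z-T_jz\|^2\le2\langle z-T_jz,z-p\rangle$. Summing with the weights $2^{-i}$ shows that
$$F(V)=\bigcap_iF(T_{j_i})\subset F(T).$$
By Theorem 3.1, scheme (2.2) applied to $\{V_m\}$, with $\alpha_m=1/(m+1)$ and $\beta_m=\frac12$, converges strongly to $P_{F(V)}u$.

Each of its steps needs finitely many calls with recurrent indices. To run it with the given control, wait until those indices are offered, ignore all other calls, and output the last completed iterate. $\square$

**Remark 3.1** In every family used in Step I, the nonzero increments $\|T_{n+1}-T_n\|$ form a subsequence of $h_1,h_1,h_2,h_2,\dots$, and $h_j$ may decrease as fast as we wish. The theorem therefore remains true if the families in (c) must also satisfy $\sum\psi(\|T_{n+1}-T_n\|)<\infty$, for any given $\psi\ge0$ that vanishes and is continuous at zero.

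Next, suppose that bounds for the individual increments are known when the scheme is designed. Let $\delta_n\ge0$ be summable, with
$$e_n=\sum_{k\ge n}\delta_k>0\qquad(n\in\mathbb N).$$
Let $\mathcal A(\delta)$ be the class of pairs $(\{T_n\},u)$, in arbitrary real Hilbert spaces, such that $\{T_n\}$ is admissible and, for some common fixed point $p$,
$$\|u-p\|\le1,\qquad\sup_{\|z-p\|\le1}\|T_{n+1}z-T_nz\|\le\delta_n\quad(n\in\mathbb N).$$
The *worst-case residual* of a scheme is
$$R_n=\sup_{\mathcal A(\delta)}\mathbb E\|x_n-Tx_n\|.$$
The scheme $x_n=P_{F(T_n)}u$ has $R_n\le e_n$. Our second main result shows that a transient scheme that always converges cannot reach this order, even along a subsequence.

**Theorem 3.3** *For any sequence $r_n>0$, the following are equivalent.*

(a) *Some transient prescribed scheme converges on every member of $\mathcal A(\delta)$ and satisfies $R_n=O(r_n)$.*

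(b) *$e_n=o(r_n)$.*

*Suppose that (b) holds, that $r_n$ decreases to zero, and that $1/r_{n+1}-1/r_n$ is bounded. Then (a) is attained by (2.2) with $\beta_n=\frac12$ and $1/\alpha_n=2+c/r_n$, for any sufficiently small $c>0$. The limit is $P_{F(T)}u$.*

*Proof* Step I. Consider a transient scheme that converges on $\mathcal A(\delta)$. Let $R_n^*\le R_n$ be its worst-case residual over the scalar families on $\mathbb C$ with $u=1$ and $|\sigma_{k+1}-\sigma_k|\le\delta_k$ for all $k$. We prove that
$$R_n^*/e_n\to\infty,\tag{3.6}$$
which gives (a)$\Rightarrow$(b).

Suppose instead that $R_n^*\le Ke_n$ for infinitely many $n$, where $K\ge1$. Let $\mathcal W$ be the dictionary of all words that vanish at the recurrent indices and satisfy $|\sigma_{k+1}-\sigma_k|\le\delta_k$ for all $k$. It suffices to show that the scheme erases $\mathcal W$, because Proposition 3.1 then produces a member of $\mathcal A(\delta)$ on which it diverges.

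Fix $W$ and $m$ as in Definition 3.1, and let $0<\varepsilon<1$. Put $M=K/\varepsilon$. Take $\omega_i,c_i$ from Lemma 2.5 with accuracy $\varepsilon/(4K)$. Then take $\sigma,N$ from Lemma 3.1 with accuracy
$$\varepsilon'=\varepsilon\Big/\sum_i\max\{1,|c_i|\}\le\varepsilon.$$
Choose $N'\ge N$ beyond all recurrent indices, with $\delta_{N'}>0$. Finally, choose $n>N'$ such that
$$R_n^*\le Ke_n,\qquad2Me_n\le\min\{1,\delta_{N'}\}.$$
For $w\in W$, set
$$Y=X_N(w+\sigma),\qquad q(\omega)=X_n\big(w+\sigma+e_n\omega\mathbf 1_{(N',\infty)}\big).$$

On $D_M$ we have $|1-e_n\omega|\le1-e_n/4$ and $|e_n\omega|\le\delta_{N'}$. Hence $q$ is holomorphic near $D_M$, and the scalar family defining $q(\omega)$ is among those counted in $R_n^*$. Its limit is $T=(1-e_n\omega)I$, so
$$\mathbb E|q(\omega)|\le K/|\omega|\le4K\qquad(\omega\in D_M).$$
By Lemma 2.5 and Fubini's theorem,
$$\mathbb E\Big|\sum_ic_iq(\omega_i)\Big|\le\frac KM+\frac{\varepsilon}{4K}\cdot4K=2\varepsilon.\tag{3.7}$$

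At a node $\omega_i$, the constant tail can be switched off after time $n$ within the allowed increments. Define
$$\sigma'_k=\begin{cases}\sigma_k,&k\le N',\\ \omega_ie_n,&N'<k\le n,\\ \max\{0,\;e_k-(1-\omega_i)e_n\},&k>n.\end{cases}$$
Since $\omega_i<1$ and $e_k\to0$, this sequence has finite support. It belongs to $\mathcal W$, agrees with $\sigma$ on $[1,N]$, and satisfies $X_n(w+\sigma')=q(\omega_i)$. Thus (3.4) gives $\|q(\omega_i)-Y\|_0\le\varepsilon'$.

Together with (3.7), this yields $\|(\sum c_i)Y\|_0\le3\varepsilon$. As $\sum c_i\ge\frac12$, we get $\|Y\|_0\le6\varepsilon$. Hence $\|X(w+\sigma)\|_0\le7\varepsilon$ for every $w\in W$. The scheme erases $\mathcal W$, and (3.6) follows.

Step II. We prove (b)$\Rightarrow$(a). Put $1/t_n=\min\{r_n,\sqrt{e_n}\}$, so that $t_n\to\infty$ and $t_ne_n\to0$. Let $x_n=J_{t_n}^{T_n}u$. Then $\|x_n-p\|\le1$, and therefore
$$\|x_n-Tx_n\|\le\|u-x_n\|/t_n+e_n\le2r_n+e_n.$$
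Moreover, $x_n=J^T_{t_n}\big(u+t_n(T_nx_n-Tx_n)\big)$, so $\|x_n-J^T_{t_n}u\|\le t_ne_n$. Lemma 2.4 gives $x_n\to P_{F(T)}u$.

Step III. We prove the last assertion by an induction of the type used in [20]. Choose $c$ so small that $1/\alpha_{n+1}-1/\alpha_n\le\frac14$. Then $\alpha_n$ decreases to zero, is comparable to $r_n$, and has divergent sum. The point $x^*=P_{F(T)}u$ and all $x_n,y_n$ lie in the unit ball about $p$. Thus $\|T_nx^*-x^*\|\le e_n=o(\alpha_n)$, and Theorem 3.1 gives convergence.

Put $d_n=\|x_{n+1}-x_n\|$. From (2.2),
$$d_{n+1}\le(1-\tfrac12\alpha_{n+1})d_n+(\alpha_n-\alpha_{n+1})+\delta_n.$$
Hence $s_n=d_n+\alpha_n+e_n$ satisfies
$$s_{n+1}\le(1-\tfrac12\alpha_{n+1})s_n+\tfrac12\alpha_{n+1}(\alpha_n+e_n).$$
Since $d_1\le1$, there is a constant $M_0$, independent of the member of $\mathcal A(\delta)$, with $s_1\le M_0\alpha_1$ and $\alpha_n+e_n\le\frac12M_0\alpha_n$ for all $n$. If $s_n\le M_0\alpha_n$, then
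$$s_{n+1}\le M_0\alpha_n(1-\tfrac14\alpha_{n+1})\le M_0\alpha_{n+1}.$$
Consequently, $\|x_n-Tx_n\|\le2d_n+e_n+2\alpha_n\le2M_0\alpha_n$ for all $n$. $\square$

**Remark 3.2** Two restrictions in the lower bounds are necessary.

(i) The dimension in Theorem 3.2(c) cannot be lowered. On $\mathbb R$, the point $x_{n+1}=\frac12(x_n+T_nx_n)$ lies between $x_n$ and any common fixed point. So $\{x_n\}$ converges, $x_n-T_nx_n\to0$, and the limit is in $F(T)$.

(ii) The coefficients must be prescribed. The shrinking projection method [14] sets
$$C_1=H,\qquad x_n=P_{C_n}u,\qquad C_{n+1}=\{z\in C_n:\|T_nx_n-z\|\le\|x_n-z\|\}.$$
These sets decrease and contain the common fixed points. For $m>n$ we have $\|x_m-x_n\|^2\le\|x_m-u\|^2-\|x_n-u\|^2$, so $\{x_n\}$ converges. Since $\|x_n-T_nx_n\|\le2\|x_n-x_{n+1}\|$, its limit lies in $F(T)$.

For scheme (2.2) itself, even adaptive parameters do not help.

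**Proposition 3.2** *Let $\alpha_n,\beta_n\in[0,1]$ in (2.2) be arbitrary deterministic functions of $T_1,\dots,T_n$, and let $u=(1,0)$. There is an admissible family of symmetric $2\times2$ matrices for which $\{x_n\}$ does not converge to a point of $F(T)$.*

*Proof* Suppose otherwise. Choose angles $\varphi_j\in[0,\pi/3]$ that cluster at both endpoints, with $\varphi_1=0$ and $\sum(\varphi_{j+1}-\varphi_j)^2\le\frac14$. Define $v_j,\Pi_j$ from these angles as in Proposition 3.1. In phase $j$, use $T_n=I-2^{-j}\Pi_j$ until $\|\Pi_jx_{n+1}\|\le2^{-j-3}$. Each phase ends, by the assumed convergence for eventually constant families. The resulting family is admissible, and $\|x_n\|\le1$.

During phase $j$,
$$\langle x_{n+1},v_j\rangle=(1-\alpha_n\beta_n)\langle x_n,v_j\rangle+\alpha_n\beta_n\cos\varphi_j,$$
so $\min\{\frac12,\langle x_n,v_j\rangle\}$ does not decrease. It starts at $\frac12$ and loses at most $\frac12(\varphi_{j+1}-\varphi_j)^2+2^{-j-3}$ at the $j$th change of phase. It therefore stays at least $\frac14$. The iterates at the ends of the phases then have nonzero cluster points on two different rays, a contradiction. $\square$

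## 4 Convex minimization problems

A diagonal method minimizes a convex function $f$ through approximations $f_n$. We consider methods of the form (2.1) whose calls are gradient steps $I-\lambda\nabla f_n$, proximal steps $(I+\lambda\nabla f_n)^{-1}$, or projections onto $\operatorname{argmin}f_n$. All coefficients and step sizes $\lambda>0$ are prescribed, and they may be random. This includes gradient, heavy-ball, Nesterov and proximal point methods, with or without a Tikhonov term.

**Theorem 4.1** *Suppose that such a method calls each $f_n$ only finitely often. Then there are convex quadratic forms $f_n(x)=\frac12\langle Q_nx,x\rangle$ on $\mathbb R^2$, with*
$$0\le Q_n\le I,\qquad\sum_n\|Q_{n+1}-Q_n\|<\infty,$$
*for which the method, started from $(1,0)$, does not converge to a minimizer of $f=\lim f_n$.*

*Proof* Put $T_n=I-Q_n$. A gradient step is $(1-\lambda)I+\lambda T_n$, a proximal step is $J_\lambda^{T_n}$, and $\operatorname{argmin}f_n=F(T_n)$. Thus the method is a transient prescribed scheme. Since $\operatorname{argmin}f=F(T)$, Theorem 3.2 applies. $\square$

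**Remark 4.1** The functions $f_n$ and $f$ have the common minimizer $0$, so the failure is not caused by inconsistent approximations. The families in [7, Corollary 4.1 and Theorem 5.2] come from a single objective or operator and satisfy (1.1). Our lower bounds do not concern that situation.

## 5 Applications

If $T_n:H\to H$ is nonexpansive, then $Q_n=I-T_n$ is maximal monotone, its resolvents are the mappings $J_t^{T_n}$, and $Q_n^{-1}0=F(T_n)$. Prescribed schemes therefore include forward and proximal methods for finding a zero of $Q=\lim Q_n$. In this setting the residual bound can be witnessed by a single problem.

**Theorem 5.1** *Suppose that a transient prescribed scheme converges on every member of $\mathcal A(\delta)$. Then there is a member $(\{I-Q_n\},u)$ of $\mathcal A(\delta)$, with bounded linear maximal monotone operators $Q_n$ on $\ell^2$, such that*
$$\limsup_{n\to\infty}\frac{\mathbb E\|Qx_n\|}{e_n}=\infty.$$

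*Proof* By (3.6), there are times $n_1<n_2<\cdots$ and scalar families on $\mathbb C$, with increments at most $\delta_n$, such that the $j$th family has expected residual at least $4^je_{n_j}$ at time $n_j$. Take their orthogonal direct sum and $u=(2^{-j})_{j\ge1}$. This pair belongs to $\mathcal A(\delta)$. All three types of call act linearly on each summand separately. The $j$th summand therefore gives $\mathbb E\|Qx_{n_j}\|\ge2^je_{n_j}$. $\square$

**Example 5.1** Let $\delta_n=n^{-1-a}$ with $0<a\le1$, so that $e_n$ is comparable to $n^{-a}$. Apply Theorem 3.3 with $r_n=(n+n_0)^{-a}\log\log(n+n_0)$ and $n_0$ large. Scheme (2.2), with one evaluation of each $T_n$, then converges on $\mathcal A(\delta)$ with residual $O(n^{-a}\log\log n)$. By Theorem 5.1, no transient prescribed scheme that converges on this class has residual $O(n^{-a})$ on all its members, even if the constant may depend on the member.

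## References

1. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
2. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
3. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
4. Aoyama, K, Kimura, Y, Takahashi, W, Toyoda, M: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350-2360 (2007)
5. Chancelier, J-P: A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces. arXiv:0909.3393 (2009)
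6. Aoyama, K, Toyoda, M: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018)
7. Naraghirad, E: Strong convergence of projection methods for a countable family of nonexpansive mappings and applications to constrained convex minimization problems. J. Inequal. Appl. (2013)
8. Ceng, LC, Ansari, QH, Yao, JC: Some iterative methods for finding fixed points and for solving constrained convex minimization problems. Nonlinear Anal. **74**, 5286-5302 (2011)
9. Yao, Y, Liou, YC, Marino, G: Strong convergence of two iterative algorithms for nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. (2009)
10. Yang, Q, Zhao, J: Generalized KM theorems and their applications. Inverse Probl. **22**, 833-844 (2006)
11. Xu, H-K: A variable Krasnosel'skii-Mann algorithm and the multiple-set split feasibility problem. Inverse Probl. **22**, 2021-2034 (2006)
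12. López, G, Martín, V, Xu, H-K: Perturbation techniques for nonexpansive mappings with applications. Nonlinear Anal. Real World Appl. **10**, 2369-2383 (2009)
13. Bakushinskii, AB: Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. USSR Comput. Math. Math. Phys. **24**(4), 181-182 (1984)
14. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
15. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning (2022)
16. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
17. Kopecká, E, Paszkiewicz, A: Strange products of projections. Isr. J. Math. **219**, 271-286 (2017)
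18. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
19. Xu, H-K: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
20. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640-660 (2017)
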